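# Hardness of Bicriteria DFA Learning from Geometric Confidence Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu asked whether, given a confidence oracle within distance $\eta$ of an $n$-state DFA, one can efficiently find a DFA with $\mathrm{poly}(n)$ states within distance $O(\eta)$. Assuming the planted constraint satisfaction conjecture of Feldman, Perkins and Vempala, we show that one cannot, even when the confidence of every binary string is exactly geometric in its length. With $O(n)$ states in place of $\mathrm{poly}(n)$, the task is NP-hard, with no conjecture. Both results follow from gap theorems for complete truth tables, separating error $\varepsilon$ from error $1/2-\varepsilon$ under the uniform distribution.

## 1 Introduction

This paper studies the complexity of extracting a small deterministic finite automaton (DFA) from a *confidence oracle*, a problem posed by Wu [1]. The oracle gives each string a score, whose sign is a label and whose magnitude is the cost of getting that label wrong. Wu asked for a bicriteria approximation that loses a polynomial in the number of states and a constant factor in the cost. He also left open whether the problem is NP-hard. We rule out such an approximation under a published average-case conjecture, and we prove NP-hardness when both losses are constant factors.

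### 1.1 Motivation

Wu's running example is an oracle whose confidence decays geometrically with length, as one might assume of a recurrent network. For it he gives an algorithm with optimal size and an exponential loss in distance.

This is the case in which a good algorithm seems most likely. Classical reductions label a sparse set of strings and leave the others free. A geometric oracle leaves nothing free: strings of equal length have equal weight, and the learner has time to query nearly all of the weight. If the labels came exactly from a small DFA, Angluin's algorithm would learn them. Any hardness must therefore come from the few labels on which the best DFA errs.

### 1.2 Notation

The alphabet is $\{0,1\}$. We identify a DFA $A$ with its $\pm1$-valued indicator function and write $|A|$ for its number of states. For $f:\{0,1\}^L\to\{\pm1\}$, let $\operatorname{err}(f,A)$ be the fraction of strings of length $L$ on which $A$ and $f$ differ. Logarithms and the Shannon entropy $\mathrm H$ are in base two, and $\mathrm I$ is mutual information.

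### 1.3 Problem Statement

The distance from an oracle $Q:\{0,1\}^*\to[-1,1]$ to a DFA is
$$d(Q,A)=\sum_x |Q(x)|\cdot\mathbf 1\{\operatorname{sgn}Q(x)\ne A(x)\}.$$
Fix any rational $\lambda>1$, and call $Q$ *geometric* if $|Q(x)|=(2\lambda)^{-|x|}$ for all $x$. Let $A^*$ be a smallest DFA with $d(Q,A^*)\le\eta$.

For an increasing function $\Gamma$, a *$(\Gamma,c)$-approximation* receives $\eta$ and query access to $Q$, and runs in time $\mathrm{poly}(|A^*|,1/\eta)$. With probability at least $2/3$, it returns $\hat A$ with $|\hat A|\le\Gamma(|A^*|)$ and $d(Q,\hat A)\le c\eta$.

We work with the promise problem $\mathrm{Gap}(\Gamma,\varepsilon)$. Its input is the whole table of a function $f:\{0,1\}^L\to\{\pm1\}$ and a number $n$ in unary.

- **Yes:** some DFA with at most $n$ states, accepting only strings of length $L$, has error at most $\varepsilon$.
- **No:** every DFA with at most $\Gamma(n)$ states has error at least $1/2-\varepsilon$.

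Our first theorem needs the following conjecture. Let $\mathcal D$ be a non-uniform distribution on $\{0,1\}^w$. Its *complexity* is the least size of a nonempty set of coordinates whose parity is biased. A *planted clause* for $\sigma\in\{0,1\}^N$ consists of uniformly random distinct indices $u_1,\dots,u_w\in[N]$ and the bits $\sigma(u_l)\oplus y_l$. Here $y$ is drawn from $\mathcal D$ with probability $1-\alpha$ and uniformly otherwise. In a *uniform clause*, the bits are uniform.

**Conjecture** (Feldman, Perkins and Vempala [2, Conjecture 1.5]). Fix $\alpha\in(0,1)$ and a distribution $\mathcal D$ of complexity $g$. For all large $N$, a randomized polynomial-time algorithm needs $\tilde\Omega(N^{g/2})$ clauses to decide, with probability $2/3$, whether they are uniform or planted for an unknown $\sigma$.

**Theorem 1.** *Assume the conjecture. For every $k\ge1$ and $0<\varepsilon<1/4$, the problem $\mathrm{Gap}(n^k,\varepsilon)$ has no randomized polynomial-time algorithm.*

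**Theorem 2.** *For every $C\ge1$ and $0<\varepsilon<1/4$, the problem $\mathrm{Gap}(Cn,\varepsilon)$ is NP-hard.*

**Corollary.** *Fix constants $c,C,k\ge1$. Geometric oracles admit no $(n^k,c)$-approximation if the conjecture holds, and no $(Cn,c)$-approximation unless $\mathsf{NP}=\mathsf{RP}$.*

*Proof.* Choose a rational $\varepsilon$ with $c\varepsilon<1/2-\varepsilon$. Give $Q$ the sign $f$ on length $L$ and the sign $-1$ elsewhere, and put $\eta=\varepsilon\lambda^{-L}$. Then $1/\eta$ is polynomial in the size of the table, and $d(Q,A)\ge\lambda^{-L}\operatorname{err}(f,A)$ for every $A$. On a yes-instance, $|A^*|\le n$. Run the approximation for the corresponding polynomial time, and accept if it returns a DFA with at most $\Gamma(n)$ states and error at most $c\varepsilon$. ∎

The same argument applies to learning with membership queries under the uniform distribution. Under the conjecture, even if an $n$-state DFA matches 99% of the labels, no polynomial-time learner can be guaranteed to find an $n^k$-state DFA that matches 51%.

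### 1.4 Interpretation as repeated rounding

Our hard functions add up $J$ vectors and report the rough position of one difference of coordinates. An automaton with a few bits per coordinate must apparently round after every addition. For large $J$, the accumulated errors destroy the answer.

On yes-instances, each vector is a sum of three hidden parts. One has a short name, one cancels in the final difference, and one is known from the start. A small automaton remembers the names and rounds the last part only once.

On no-instances, we show that an automaton must either use much memory or lose a fixed amount of accuracy at each addition. The vectors get shorter as the computation proceeds, so we also have to keep memory scarce at the later additions. We use a pipeline for this in Theorem 1 and padding in Theorem 2.

### 1.5 Related Work

Angluin [3] learns DFAs from a correct teacher, and Ron and Rubinfeld [4] tolerate independent random errors in membership queries under the uniform distribution. Our errors are adversarial.

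The closest hardness results are those of Pitt and Warmuth [5] and of Chalermsook, Laekhanukit and Nanongkai [6]. They rule out polynomial approximations to the smallest DFA consistent with a worst-case sample. Dumitru, Yoshinaka and Shinohara [7] treat prefix-closed samples. In all three works, strings outside the sample are unconstrained. Daniely and Vardi [8] use local pseudorandom generators to prove hardness under the uniform distribution, for learners that cannot make queries. We know of no earlier result with gaps like those above for a complete, uniformly weighted table.

The conjecture is supported by statistical query lower bounds [2] and by sum-of-squares lower bounds for refutation [9]. It concerns random clauses, so the attacks on noisy XOR over specially constructed expanders [10] do not contradict it.

Theorem 2 starts from a theorem of Chan [11]. Our entropy argument is in the tradition of information-theoretic direct sums [12], and was suggested by the accumulation of error in the coin problem of Braverman, Garg and Woodruff [13]. We also use Maurey's sampling argument [14], the standard covering construction of graphs of large girth, and a standard hybrid argument.

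## 2 The Rounding Gadget

### 2.1 Constants and graphs

Fix $\varepsilon$ and an integer $k\ge1$. Choose the following constants in order:

- $\gamma=\varepsilon^2/4$, $\beta=\lceil\log(8/\varepsilon)\rceil$ and $\rho=\lceil 9k(\beta+4)/\gamma\rceil$;
- $\theta>0$ with $(5\theta/\gamma)^{\gamma/4}\le2^{-\rho-2}$, and $P=2^r\ge\max(1/\theta,2^\beta)$;
- $\ell=\lceil8/(\gamma\theta)^2\rceil$, and a power of two $D\ge(16\ell r+8\rho)/\gamma$;
- $\Lambda=2\theta^{-2}\log(4/\theta)$, $J=\lceil\Lambda\rceil+5$ and $\delta=\varepsilon/(2J)$.

**Lemma 1.** *There are finite sets of* nodes *$V_0=\{0,1\},V_1,\dots,V_J$ and, for each $j\ge1$, maps $\iota_1,\dots,\iota_{q_j}:V_{j-1}\to V_j$, called* blocks, *with these properties.*

1. *The blocks of level $j$ have a common left inverse.*
2. *Each node of $V_j$ is in the image of exactly $D$ blocks. Both $q_j$ and $|V_j|$ are powers of two.*
3. *The incidence graph, which has an edge $(i,a)$ joining block $i$ to node $\iota_i(a)$ for each $a\in V_{j-1}$, has finite girth at least $14\rho J|V_{j-1}|$.*

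Lemma 1 and Propositions 2–4 below are proved in Appendix A. A shortest cycle shows that $|V_j|\ge3\rho|V_{j-1}|$.

Let $K\ge8/\gamma$ be a power of two, to be chosen later. Put
$$\mathbb G_j=\mathbb Z_P^{V_j\times[K]},\qquad h_j=|V_j|K/2.$$
Then $h_j=q_jh_{j-1}/D$ and $q_j\ge D$.

### 2.2 Systems and gadgets

**Definition 2.1.** A *system* at level $j$ has a set $E_j$ of *sources*, whose size is a power of two. Each source $e$ and block $i$ have a *shift* $s_{e,i}\in\mathbb G_{j-1}$ and a *name* $v_{e,i}$.

The system is *consistent* if there are $x(v)\in\mathbb G_{j-1}$, $\phi_e\in\mathbb G_j$ and $t_{e,i}\in\mathbb Z_P^K$ such that all but a $\delta$ fraction of the pairs $(e,\kappa)\in E_j\times[K]$ satisfy
$$s_{e,i}(a,\kappa)=x(v_{e,i})(a,\kappa)+\phi_e(\iota_i(a),\kappa)+t_{e,i}(\kappa)\quad\text{for all }i,a.\tag{1}$$

Fix one system at each level $1,\dots,J$. Input strings will be divided into *fields* with fixed positions and lengths. On a uniform input, the fields are independent and uniform.

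A *gadget* is born from a field containing sources $(e_1,\dots,e_J)$. It starts at level $J$ with value $z=0\in\mathbb G_J$. A later field containing a block $i_j\in[q_j]$ *moves* it from level $j$ to level $j-1$, by
$$z\longleftarrow z\circ\iota_{i_j}+s_{e_j,i_j}.$$
At level $j$, the sources $e_1,\dots,e_j$ are *unused*. Once all gadgets reach level $0$, the last field selects a gadget, an index $\kappa\in[K]$ and an element $y\in\mathbb Z_P$. The *answer* is
$$\operatorname{sq}\bigl(z(0,\kappa)-z(1,\kappa)+y\bigr),$$
where $\operatorname{sq}$ is $1$ on $\{0,\dots,P/2-1\}$ and $-1$ elsewhere.

Each $a_0\in V_0$ determines a *chain* of nodes $a_j=\iota_{i_j}(a_{j-1})$. The final value at $a_0$ is $\sum_j s_{e_j,i_j}(a_{j-1},\kappa)$.

**Proposition 1.** *Suppose all systems are consistent. A gadget then has a* sketch *of $2\beta h_j$ bits at level $j$, computed at birth and updated using only the blocks. The answer can be predicted with error at most $\varepsilon$ from the final sketch, the last field, and the values $x(v_{e_j,i_j})(a_{j-1},\kappa)$ along the two chains.*

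*Proof.* By Lemma 1(1), the node $a_J$ determines its chain. Hence $\Psi(a_J,\kappa)=\sum_j\phi_{e_j}(a_j,\kappa)$ defines an element of $\mathbb G_J$ that is known at birth. Store the top $\beta$ bits of each entry, and restrict this array along $\iota_{i_j}$ at each move.

With probability at least $1-J\delta$, equation (1) holds at every level for the selected $\kappa$. The terms $t_{e,i}$ then cancel between the two chains, so we know $z(0,\kappa)-z(1,\kappa)$ to within $P2^{-\beta}$. This error changes the answer for at most a $2^{1-\beta}$ fraction of the values $y$. Finally, $J\delta+2^{1-\beta}\le\varepsilon$. ∎

### 2.3 Scattered systems

Let $\Pi_0$ be the single edge $(0,1)$. Let $\Pi_j$ be the multigraph on $V_j$ formed by the copies $\iota_i(\Pi_{j-1})$. It is bipartite and $D^j$-regular, so we can fix a partition of its edges into perfect matchings. A *matching* always means one of these.

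For a primitive $P$th root of unity $\omega$ and $z\in\mathbb G_j$, define a vector indexed by edges $(a,a')\in\Pi_j$ and $\kappa\in[K]$:
$$\Phi_j(z)=\bigl(\omega^{z(a,\kappa)-z(a',\kappa)}\bigr)_{(a,a'),\kappa}.$$
Let $\mathcal K_j$ be the convex hull of these vectors. Write $\mu|_i$ for the restriction of $\mu$ to the $i$th copy of $\Pi_{j-1}$. With coordinatewise multiplication,
$$\Phi_{j-1}(z\circ\iota_i+s)=\Phi_j(z)|_i\cdot\Phi_{j-1}(s).$$

Let $\|\nu\|^2$ be the mean squared modulus of the coordinates of $\nu$. For a matching $M$, let $\|\nu\|_M^2$ be the mean over $M\times[K]$. Averaging the latter over $M$ gives the former. Tile $\mathbb C$ by squares of side $\theta$, and let $[\nu]_M$ be the vector of squares containing the coordinates in $M\times[K]$.

For the rest of this subsection, fix a system at level $j$, and put $h=h_{j-1}$ and $q=q_j$.

**Definition 2.2.** Fix $\omega$ and a matching $M$ of $\Pi_{j-1}$. For each name $v$, fix a list $\mathcal L(v)$ of at most $2^{\rho h}$ vectors of squares. A source $e$ is *bad* if, for some $\mu\in\mathcal K_j$, more than $\gamma q$ blocks $i$ satisfy
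$$\|\nu_i\|_M^2\ge\gamma\quad\text{and}\quad[\nu_i]_M\in\mathcal L(v_{e,i}),\qquad\text{where }\nu_i=\mu|_i\cdot\Phi_{j-1}(s_{e,i}).$$
The system is *scattered* if, for every choice of $\omega$, $M$ and lists, at most a $2^{-\rho h}$ fraction of its sources are bad.

We verify this property using patterns. A *pattern* consists of a set $I$ of at least $\gamma q/2$ blocks and, for each $i\in I$ and name $v$, a set $X_i(v)\subseteq\mathbb G_{j-1}$ of density $2^{-h}$. A source $e$ *matches* it if $s_{e,i}\in X_i(v_{e,i})$ for all $i\in I$.

**Proposition 2.** *For every choice of $\omega$, $M$ and lists, there are at most $2^{\gamma qh/4}$ patterns, chosen independently of the shifts, such that every bad source matches one of them.*

Since $q\ge8\rho/\gamma$, we have
$$2^{\gamma qh/4}\cdot2^{-\gamma qh/2}\le2^{-2\rho h}.\tag{2}$$

**Proposition 3.** *Suppose the system is scattered. Let $(e,\mu)\in E_j\times\mathcal K_j$ have any finitely supported distribution, and let $i$ be an independent uniform block. Put $\nu=\mu|_i\cdot\Phi_{j-1}(s_{e,i})$. For every matching $M$,*
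$$\mathrm H\bigl([\nu]_M\mid v_{e,i}\bigr)+\log|E_j|-\mathrm H(e)\ \ge\ \rho h\bigl(\mathbb E\|\nu\|_M^2-2\gamma\bigr)-1.$$

### 2.4 Observers

An *observer* is a sequence $Z_0,Z_1,\dots$ in which $Z_0$ is constant and $Z_t$ is a function of $Z_{t-1}$ and field $t$. We require $Z_t$ to determine the unused sources of all gadgets born so far.

For a gadget with level $j$ and value $z$ at time $t$, define its *centroid* and *energy* by
$$\mu_t=\mathbb E[\Phi_j(z)\mid Z_t]\in\mathcal K_j,\qquad\mathcal E_t=\mathbb E\|\mu_t\|^2\in[0,1].$$
Its *final energy* $\mathcal E^*$ is the energy just before the last field. If field $t$ moves the gadget from level $j$ with block $i$, the *outcome* of the move is $\nu=\mu_{t-1}|_i\cdot\Phi_{j-1}(s_{e_j,i})$.

**Proposition 4.** *Every observer has the following properties.*

1. *Energy never increases, and the outcome of a move at time $t$ has $\mathbb E\|\nu\|^2=\mathcal E_{t-1}$.*
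2. *If $t'\ge t$ precedes the gadget's next move, then on average over $M$,*
$$\mathrm H\bigl([\nu]_M\mid Z_{t'}\bigr)\le h_{j-1}\bigl(5+\Lambda(\mathcal E_{t-1}-\mathcal E_{t'})\bigr).$$
3. *Let $B\in[-1,1]$ be a function of the last field and the observer just before it. If $\mathbb E[B\cdot\mathrm{answer}]>\varepsilon$, then for some $\omega$ the average of $\mathcal E^*$ over the gadgets exceeds $4\gamma$.*

## 3 Using Planted Constraints

This section proves Theorem 1. Let $N$ be large, and let $K$ be the least power of two that is at least $J\lceil\log N\rceil$. Take $|E_j|=2^{3\rho h_{j-1}}$. Then $\log|E_j|\le h_j$, so the unused sources of a gadget at level $j$ occupy at most $2h_j$ bits.

### 3.1 The pipeline

Put $T_j=h_J/h_j$. There are $T_0$ gadgets, and the input is divided into rounds. Gadget $g$ is born in round $g$. It leaves each level $j\ge1$ exactly $T_j$ rounds after arriving there. The fields within a round come in any fixed order.

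All gadgets reach level $0$ within $2T_0$ rounds. The last field follows, and $f$ is the answer. At the end of any round, at most $T_j$ gadgets are at level $j$. The sum of $h_{\mathrm{level}}$ over the gadgets is therefore at most $(J+1)h_J$ then, and at most $(J+2)h_J$ during a round.

Set
$$n=2^{(2\beta+4)(J+3)h_J}.$$
The input length is $L=O(K)$, so $n$ and $2^L$ are polynomial in $N$. The function $f$ depends on the shifts but not on the names.

### 3.2 Random shifts

**Lemma 2.** *If all shifts are independent and uniform, then $(f,n)$ is a no-instance with probability $1-o(1)$.*

*Proof.* Give all pairs $(e,i)$ the same name. We first show that the systems are scattered.

Fix a level $j$, a root $\omega$, a matching and a list, and put $R=\rho h_{j-1}$. By Proposition 2 and (2), each of the $2^{3R}$ sources is bad with probability at most $2^{-2R}$, independently. The probability that at least $m=2^{2R}$ are bad is at most
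$$\binom{2^{3R}}{m}2^{-2Rm}\le(3\cdot2^{-R})^m\le2^{-m}.$$
There are only $2^{O(R2^R)}$ choices of root, matching and list. Hence all systems are scattered with probability $1-o(1)$. Fix such systems.

Suppose that $|A|\le n^k$ and $\operatorname{err}(f,A)<1/2-\varepsilon$. Let the observer be the state of $A$ together with the unused sources. At the end of any round, it satisfies
$$\mathrm H(Z)\le k\log n+2(J+1)h_J\le4k(\beta+3)(J-1)h_J.\tag{3}$$
Fix $\omega$ as in Proposition 4(3), and fix a matching at each level.

Consider the end of one round. List the gadgets then at levels $1,\dots,J-1$ in the order of their most recent moves. For such a gadget $g$, let $e_g$ and $\nu_g$ be the source and outcome of that move. Write $h(g)=h_j$ if its current level is $j$. Let $\Theta_g=[\nu_g]_M$, where $M$ is the matching at that level, and let $\Theta=(\Theta_g)_g$.

The block in the move of $g$ is independent of all earlier fields. Those fields determine $e_g$, the preceding centroid and $\Theta_{<g}$. We may therefore apply Proposition 3 conditionally on $\Theta_{<g}$. Since $e_g$ is uniform, this gives
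$$\mathrm H(\Theta_g\mid\Theta_{<g})+\mathrm I(e_g;\Theta_{<g})\ge\rho h(g)\bigl(\mathbb E\|\nu_g\|_M^2-2\gamma\bigr)-1.$$
The first terms sum to $\mathrm H(\Theta)$. The sources $e_g$ are independent, so
$$\sum_g\mathrm I(e_g;\Theta_{<g})\le\sum_g\mathrm I(e_g;\Theta)\le\mathrm H(\Theta).$$
Also $\mathrm H(\Theta)\le\mathrm H(Z)+\sum_g\mathrm H(\Theta_g\mid Z)$. Average over the matchings and use Proposition 4(1,2):
$$\sum_g h(g)\Bigl(\rho(\mathcal E_g^*-2\gamma)-11-2\Lambda\,\mathrm{loss}_g\Bigr)\le2\,\mathrm H(Z).\tag{4}$$
Here $\mathrm{loss}_g$ is the energy that $g$ has lost since just before its most recent move.

Now sum (4) over the rounds. Each gadget spends $T_j$ rounds at level $j$, so it contributes weight $T_jh_j=h_J$ at each of $J-1$ levels. Its largest losses at these levels sum to at most one. There are at most $2T_0$ rounds. Using (3) and dividing by $T_0(J-1)h_J$, we obtain
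$$2\rho\gamma-11-\frac{2\Lambda}{J-1}\le16k(\beta+3).$$
This is impossible, because $2\rho\gamma\ge18k(\beta+4)$ and $\Lambda\le J-1$. ∎

### 3.3 Planted shifts

Put $\alpha=\delta/(100Jr)$. For every source $e$ at level $j$, assign uniformly random distinct indices $u_{e,i,a}\in[N]$ to the edges $(i,a)$ of the incidence graph. Then make the following independent choices for each triple $(j,\kappa,l)$ with $0\le l<r$.

- Choose a uniform assignment $\sigma\in\{0,1\}^N$.
- For each source, choose a uniform bit $\phi$ at every node and a uniform bit $t$ at every block.
- For each source, choose bits $\xi$ on the edges. They are all zero with probability $1-\alpha$, and uniform otherwise.

For a given source, edge and $\kappa$, form the integers
$$w_l=\sigma(u_{e,i,a})+\phi(\iota_i(a))+t(i)+\xi(i,a),$$
and set $s_{e,i}(a,\kappa)=\sum_{l<r}2^lw_l \bmod P$.

**Lemma 3.** *With planted shifts, $(f,n)$ is a yes-instance with probability at least $0.99$.*

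*Proof.* Take the name $v_{e,i}=(u_{e,i,a})_a$, and put $x(v)(a,\kappa)=\sum_l2^l\sigma_{j,\kappa,l}(v_a)$. Equation (1) holds for $(e,\kappa)$ whenever its $r$ noise vectors vanish. By Markov's inequality, all systems are consistent with probability at least $1-Jr\alpha/\delta=0.99$.

For each gadget at level $j$, let a DFA store its sketch and its unused sources. For each node $a_j\in V_j$, it also stores the indices $u_{e_{j'},i_{j'},a_{j'-1}}$ for $j'>j$. These indices take at most $|V_j|J\lceil\log N\rceil\le2h_j$ bits. They can be updated at each move, and they determine the values of $x$ required by Proposition 1. Each gadget thus needs at most $(2\beta+4)h_j$ bits.

The DFA also stores its position and the partly read field, which has at most $2h_J$ bits for large $N$. Including a rejecting sink, it has at most
$$(L+2)\,2^{(2\beta+4)(J+2)h_J+2h_J}\le n$$
states. Its error is at most $\varepsilon$ by Proposition 1. ∎

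### 3.4 Proof of Theorem 1

Suppose $\mathrm{Gap}(n^k,\varepsilon)$ has a polynomial-time algorithm, and reduce its failure probability to $0.01$. By Lemmas 2 and 3, it distinguishes planted from uniform shifts with advantage at least $0.9$.

We interpolate between the two distributions. A pair $(j,\kappa)$ is *at stage $m$* if its shift entries are
$$\sum_{l<m}2^lw_l+2^mU\pmod P,$$
with an independent uniform $U$ for each entry. Stage $0$ is uniform and stage $r$ is planted. Raise the pairs one stage at a time, in $JKr$ steps. For some fixed level $j$ and infinitely many $N$, a random step belonging to that level has average advantage at least $0.9/(JKr)$.

Let $\mathcal D_j$ be the distribution of $(\phi(\iota_i(a))\oplus t(i))_{i,a}$. A parity of these bits is biased exactly when its edges have even degree at every vertex. The complexity of $\mathcal D_j$ is therefore the girth, which is at least $14\rho J|V_{j-1}|$.

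Given $|E_j|$ clauses, we simulate the step of $(j,\kappa)$ from stage $m$ to stage $m+1$. Use the indices of the clauses as the $u_{e,i,a}$, and generate all other data ourselves. If $b$ is the clause bit on edge $(i,a)$, set
$$s_{e,i}(a,\kappa)=\sum_{l<m}2^lw_l+2^mb+2^{m+1}U\pmod P.$$
Uniform clauses give stage $m$. Clauses planted from $\mathcal D_j$ with a uniform $\sigma$ give stage $m+1$, because $b\equiv w_m\pmod2$ and $U$ absorbs the carry.

This test has advantage $\Omega(1/\log N)$. Repeat it $O(\log^2N)$ times on fresh clauses. Before each repetition, choose a uniform $\sigma'\in\{0,1\}^N$ and XOR each clause bit with the value of $\sigma'$ at its index. This makes the hidden assignments independent and uniform. Comparing the acceptance rate with that on simulated uniform clauses decides the problem with probability at least $2/3$.

Since $K\le4J\log N$, we have used $\tilde O(N^{6\rho J|V_{j-1}|})$ clauses. The conjecture requires $\tilde\Omega(N^{7\rho J|V_{j-1}|})$, a contradiction. ∎

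## 4 Using Worst-Case Constraints

This section proves Theorem 2. Take $k=1$, and let $K$ be a sufficiently large constant in terms of $C$, $J$ and $\varepsilon$. Names will now be much longer than sketches, so we force every accurate DFA to spend its memory on them.

### 4.1 Chan's theorem

**Theorem** (Chan [11]). *Let $q\ge3$ and $\zeta>0$. Let $\mathbb G$ be a finite abelian group, and let $\mathcal C$ be a proper subgroup of $\mathbb G^q$ whose projection to any two coordinates is onto. An instance has $q$ disjoint sets of variables and a distribution over constraints $(v_i,s_i)_{i\le q}$, with $v_i$ in the $i$th set and $s_i\in\mathbb G$. An assignment $x$ satisfies a constraint if $(s_i-x(v_i))_i\in\mathcal C$. It is NP-hard to distinguish instances where some assignment succeeds with probability at least $1-\zeta$ from those where every assignment succeeds with probability at most $|\mathcal C|/|\mathbb G|^q+\zeta$.*

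**Lemma 4.** *From a Boolean formula one can construct, in polynomial time, systems that are all consistent if it is satisfiable and all scattered otherwise. In each system, names are bit strings of a common length $m$, a name determines its block, and each name has probability at most $6\cdot2^{-m}$ under a uniform $(e,i)$.*

*Proof.* At level $j$, take $\mathbb G=\mathbb G_{j-1}$, $q=q_j$ and
$$\mathcal C=\bigl\{(\phi\circ\iota_i+t_i)_i:\ \phi\in\mathbb G_j,\ t_i\in\mathbb Z_P^K\bigr\},$$
where $t_i$ is added at every node. Two blocks share at most one node, so the projection to any two coordinates is onto. A cycle in the incidence graph shows that $\mathcal C$ is proper.

Apply Chan's theorem with $2\zeta=\min(\delta,|\mathbb G|^{-q})$, and let $N$ be the number of variables. Modify the instance in three steps.

1. Approximate its distribution, within statistical distance $\zeta$, by a uniform choice from a polynomially long list whose length is a power of two.
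2. Add a uniform element of $\mathcal C$ to the shifts.
3. Let $p_v$ be the probability of variable $v$ under a random constraint and block. Replace $v$ by $2^{\lceil\log\max(1,Np_v)\rceil}$ copies, and use an independent uniform copy at each occurrence.

A source is the string of random bits used in these steps, and the names are the copies. There are at most $3N$ names, each with probability at most $1/N$, so $m=\lceil\log 3N\rceil$ works. In the satisfiable case, the system is consistent.

In the unsatisfiable case, every assignment $x$ and every $w\in\mathbb G^q$ satisfy
$$\Pr_e\bigl[(s_{e,i}-x(v_{e,i}))_i=w\bigr]\le2|\mathbb G|^{-q}.\tag{5}$$
Indeed, shifting the assignment separately on each set of variables extends Chan's bound to every coset of $\mathcal C$. Step 2 spreads the probability uniformly within cosets. An assignment to the copies acts as a random assignment to the original variables.

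Fix a pattern, and put $h=h_{j-1}$. For each $i\in I$ and each name $v$ of block $i$, choose $x(v)$ independently and uniformly in $X_i(v)$. Summing (5) over the coordinates outside $I$ gives
$$\Pr_e[e\text{ matches}]\cdot\bigl(2^{-h}|\mathbb G|\bigr)^{-|I|}=\Pr_{e,x}\bigl[x(v_{e,i})=s_{e,i}\text{ for all }i\in I\bigr]\le2|\mathbb G|^{-|I|}.$$
By Proposition 2 and (2), the fraction of bad sources is at most $2^{1-2\rho h}\le2^{-\rho h}$. ∎

### 4.2 Proof of Theorem 2

Use the systems of Lemma 4 and a single gadget. After each block $i_j$, insert a *pad* field $p_j$ and then a *challenge* field $u_j$. Write $v_j=v_{e_j,i_j}$, and define the *record* as the bit string
$$b_j=(p_j,e_1,\dots,e_{j-1},v_j,\dots,v_J).$$
The challenge has the same length as the record. Define
$$f=\mathrm{answer}\cdot\prod_j(-1)^{\langle b_j,u_j\rangle}.$$

Choose $W_0$, logarithmic in the size of the formula, so that $W_0$ bits can hold all sources and names, a sketch, a sign, a block and the last field. Put $W=2W_0$, and choose the pad lengths so that
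$$|b_j|+2\beta h_{j-1}=W.$$
Set $n=9J2^W$. Since $L=O(W_0)$, the instance $(f,n)$ can be written in polynomial time. We may take $W_0$ large enough that $L+2\le2^{W_0}$.

**Satisfiable formulas.** A DFA stores its position, the unused sources, the names so far, the sketch and the running product of signs. It stores each pad as it arrives, and discards each pad bit on reading the corresponding challenge bit. Proposition 1 bounds its error by $\varepsilon$.

At the end of a pad, it needs at most $2^{W+1}$ states. This bound halves with each step in either direction until no pad bits are held. These positions contribute at most $8J2^W$ states. The other positions and the sink contribute at most $(L+2)2^{W_0}\le2^W$. Thus $(f,n)$ is a yes-instance.

**Unsatisfiable formulas.** Suppose that $|A|\le Cn$ and $\mathbb E[Af]>2\varepsilon$. Let $S_j$ be the state of $A$ just after $p_j$, and put $\tau=(\varepsilon/J)^2$. Say that the run *fails at $j$* if its record has conditional probability $\Pr[b_j\mid S_j]<\tau$.

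Let $F_j$ be the event that the first failure is at $j$. Fix $S_j=s$ and all fields after $u_j$. The output of $A$ now depends only on $u_j$. The conditional mean of $\mathbf 1_{F_j}f$ given $u_j$ has the form
$$\sum_{b:\ \Pr[b\mid s]<\tau}\Pr[b\mid s]\,\psi_b\,(-1)^{\langle b,u_j\rangle},\qquad|\psi_b|\le1.$$
By Parseval's identity, its mean square is at most $\tau$. Hence $|\mathbb E[\mathbf 1_{F_j}Af]|\le\varepsilon/J$, and runs that never fail contribute more than $\varepsilon$ to $\mathbb E[Af]$.

Define an observer that holds the unused sources, the names so far, the running sign, and each pad until its challenge. It also holds the state of $A$, which it replaces permanently by $\bot$ upon failure. Let $B$ be the output of $A$ times the running sign, or zero after a failure. Proposition 4(3) gives a root $\omega$ for which $\mathcal E^*>4\gamma$.

For some $j$, the energy drops by at most $1/J$ between just before $i_j$ and just after $p_j$. Let $Z$ be the observer at the latter time, let $\nu$ be the outcome of the move, and put $h=h_{j-1}$.

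There are at most $Cn/\tau$ pairs $(s,b)$ with $\Pr[b\mid s]\ge\tau$. Each record has probability at most $6^J2^{-|b_j|}$. Jensen's inequality gives
$$\mathrm H(Z\mid b_j)\le1+\log\bigl(1+6^J2^{-|b_j|}Cn/\tau\bigr)\le(2\beta+1)h.$$
The last step uses $n2^{-|b_j|}=9J2^{2\beta h}$, the bound $h\ge K$, and our choice of $K$.

Condition on all of $b_j$ except $v_j$. The source $e_j$ remains uniform, and $i_j$ remains uniform and independent of $e_j$ and the preceding centroid. Propositions 3 and 4, averaged over $M$, now give
$$2\rho\gamma h-1\le\mathrm H([\nu]_M\mid b_j)\le\mathrm H(Z\mid b_j)+\mathrm H([\nu]_M\mid Z)\le(2\beta+7)h.$$
This contradicts $\rho\gamma\ge9(\beta+4)$. Thus $(f,n)$ is a no-instance. ∎

## 5 Conclusion

For geometric confidence oracles, approximating both size and distance within constant factors is NP-hard. Under the planted constraint satisfaction conjecture, a polynomial allowance in size does not help.

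The obstacle in Theorem 1 lies in the requirement to output a DFA. An automaton reading those instances from right to left meets the last field first, then the blocks of the selected gadget, and then its sources. It computes $f$ exactly with at most $n$ states. The language therefore has Hankel rank at most $n$ on both kinds of instance.

We have not proved Theorem 1 from a worst-case assumption. Our constants also grow very quickly with $k$ and $1/\varepsilon$, and the theorems do not exclude a distance factor that grows slowly with $n$ or $1/\eta$.

## A Proofs for Section 2

**Proof of Lemma 1.** Given $V_{j-1}$, start with the complete bipartite graph between $V_{j-1}$ and $D$ blocks. Repeatedly replace a graph with vertices $X$ and edges $Y$ by the following cover. Its vertices are $X\times\mathbb F_2^Y$, and crossing an edge $y$ flips coordinate $y$.

This preserves degrees and multiplies the size of each side by a power of two. A cycle in the cover projects to a closed non-backtracking walk that uses each edge an even number of times. The edges of that walk contain a cycle, so the girth at least doubles. It stays finite because all degrees are at least two.

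Stop when the girth is large enough. Each block $i$ has exactly one neighbor above each $a\in V_{j-1}$; call it $\iota_i(a)$. The covering map is the common left inverse. ∎

**Proof of Proposition 2.** Let $e$ be bad, with witness $\mu$. Write $\mu=\mathbb E\,\Phi_j(z)$ for a random $z$. The average of $\ell$ independent samples has mean squared error at most $1/\ell$ in each coordinate. Hence some such average $\tilde\mu$ differs from $\mu$ by more than $\theta$ on at most a $1/(\ell\theta^2)\le\gamma^2/8$ fraction of $[q]\times M\times[K]$.

Discard the blocks in which this happens on more than a $\gamma/4$ fraction of the $h$ coordinates. At most $\gamma q/2$ blocks are discarded. Let $I$ be the set of remaining blocks that satisfy the condition in Definition 2.2, so $|I|\ge\gamma q/2$.

Fix $i\in I$. At least a $\gamma/2$ fraction of its coordinates have $|\mu|^2\ge\gamma/2$. Since $\theta\le\gamma/5$, there are thus a listed vector of squares and at least $\gamma h/4$ coordinates at which both of the following hold:

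- $\tilde\mu|_i$ has modulus at least $\gamma/2$;
- $\tilde\mu|_i\cdot\Phi_{j-1}(s_{e,i})$ is within $2\theta$ of the center of the listed square.

Let $X_i(v)$ be the set of all shifts with this property for the list $\mathcal L(v)$.

For a uniform shift $s$, the coordinates of $\Phi_{j-1}(s)$ on $M\times[K]$ are independent uniform $P$th roots of unity, because $M$ is a matching. At a coordinate satisfying the first condition, the roots satisfying the second are within distance $8\theta/\gamma$ of each other. They lie within angle $4\pi\theta/\gamma$ of any one of them, so their fraction is at most $4\theta/\gamma+1/P\le5\theta/\gamma$. A union bound over listed vectors and sets of coordinates bounds the density of $X_i(v)$ by
$$2^{\rho h}\,2^h\,(5\theta/\gamma)^{\gamma h/4}\le2^{-h}.$$
Enlarge it to have exactly this density.

The pattern depends only on $(\tilde\mu,I)$. Since $h_j=qh/D$ and $h\ge8/\gamma$, the number of such pairs is at most
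$$P^{2\ell h_j}\,2^q=2^{2\ell rqh/D+q}\le2^{\gamma qh/4}.\qquad∎$$

**Proof of Proposition 3.** Let $\mathcal L(v)$ contain the values of $[\nu]_M$ with conditional probability at least $2^{-\rho h}$ given $v_{e,i}=v$. There are at most $2^{\rho h}$ of them, and
$$\mathrm H([\nu]_M\mid v_{e,i})\ge\rho h\,\Pr\bigl[[\nu]_M\notin\mathcal L(v_{e,i})\bigr].$$
At most $2^{-\rho h}|E_j|$ sources are bad for these lists, so
$$\log|E_j|-\mathrm H(e)\ge\rho h\,\Pr[e\text{ is bad}]-1.$$
By Definition 2.2 and the independence of $i$, the two probabilities sum to at least $\Pr[\|\nu\|_M^2\ge\gamma]-\gamma$. This is at least $\mathbb E\|\nu\|_M^2-2\gamma$. ∎

**Proof of Proposition 4.** A field that does not move the gadget is independent of its value and of the previous observer state. The new centroid is then a conditional expectation of the old one, so energy cannot increase.

At a move, $Z_{t-1}$ determines the source, and the block $i$ is fresh. If $z'$ is the new value, then $\nu=\mathbb E[\Phi_{j-1}(z')\mid Z_{t-1},i]$. Averaging over $i$ gives $\mathbb E\|\nu\|^2=\mathcal E_{t-1}$. Until the next move, $\mu_{t'}=\mathbb E[\nu\mid Z_{t'}]$. This proves (1), and also gives
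$$\mathbb E\|\nu-\mu_{t'}\|^2=\mathcal E_{t-1}-\mathcal E_{t'}.$$

For (2), describe each square of $[\nu]_M$ given $\mu_{t'}$. One bit says whether the two vectors are within $\theta$ at that coordinate. If so, at most nine squares are possible. Otherwise, at most $(4/\theta)^2$ are. By Markov's inequality, the conditional entropy of the square is at most $5$ plus $\Lambda$ times the mean squared difference at that coordinate. Sum over the coordinates and average over $M$.

For (3), note that $\operatorname{sq}(y+P/2)=-\operatorname{sq}(y)$. Since $P$ is a power of two, the Fourier expansion $\operatorname{sq}(y)=\sum_\omega c_\omega\omega^y$ contains only primitive roots, and $\sum_\omega|c_\omega|^2=1$. Put $B_\omega=\mathbb E_y[B\omega^y]$, so that $\sum_\omega\mathbb E|B_\omega|^2\le1$. Let $\bar{\mathcal E}_\omega$ be the average final energy for $\omega$. Condition on the observer, the selected gadget and $\kappa$, and apply the Cauchy–Schwarz inequality twice:
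$$\varepsilon<\mathbb E[B\cdot\mathrm{answer}]\le\sum_\omega|c_\omega|\sqrt{\bar{\mathcal E}_\omega}\sqrt{\mathbb E|B_\omega|^2}\le\max_\omega\sqrt{\bar{\mathcal E}_\omega}.$$
Since $\varepsilon^2=4\gamma$, the claim follows. ∎
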